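# Confounding Robust Reinforcement Learning Is as Easy as Probability Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs of a demonstrator who acted on unrecorded information do not identify the value of a new policy, but they bound it from below. We show that maximizing this bound reduces to online probability forecasting under the logarithmic loss. The reduction allows any function class and any confounding, including confounders with memory. It needs no coverage, Bellman completeness, or behavior probabilities, and it loses no factor of the horizon. With $d$ linear features and $n$ logged episodes, it gives a polynomial-time algorithm whose guaranteed value falls short of the best one, $J^*$, by $\tilde O\big(\sqrt{BJ^*(A+d/n)}\big)$. Here $B$ is the scale of the bound and $A$ is the approximation error of the features on the logs. This rate is minimax optimal up to a logarithm. The algorithm is a form of Q-learning that treats its bootstrapped target as uncertain evidence and uses the causal eligibility trace as the temperature of its policy.

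## 1 Introduction

Offline data are often produced by an agent who saw more than was recorded. Standard off-policy methods are then biased, however much data they receive. Zhang & Bareinboim (2025) responded with a causal Bellman equation that bounds the value of a policy under confounding of any strength. They also gave eligibility-trace algorithms that converge to the bounds when each state has its own table entry.

Applications call for choosing a policy in a state space too large for a table. Li et al. (2025) therefore fit the causal Bellman equation with a neural network. They report strong experiments but prove no learning guarantee. The theory of unconfounded reinforcement learning suggests that none should be expected. There, even a function class containing the exact value function can leave learning statistically or computationally intractable (Wang et al., 2021; Foster et al., 2022; Kane et al., 2022). Positive results usually assume that the logs cover the target policy and that the class is closed under Bellman backups.

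We show that these obstacles disappear when the objective is the causal lower bound. Our contributions are the following.

1. We determine which bound can be certified when the states far outnumber the data (Thm. 1).
2. We reduce the maximization of that bound to probability forecasting, with explicit constants and no assumption on the function class (Thm. 2). This is the main result.
3. For linear classes we obtain a polynomial-time algorithm (Thm. 3) and a lower bound that matches it up to a logarithm (Thm. 4).

Related work is discussed in Appendix A, and proofs are in Appendix B.

**Notations.** Capital letters denote random variables. $\Delta(\mathcal O)$ is the set of probability vectors on a finite set $\mathcal O$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}(a\|b)$ for its value on Bernoulli laws with means $a,b$, and $u_+=\max\{u,0\}$. Logarithms are natural and all maps are measurable. Running time counts operations on real numbers.

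## 2 Challenges of Large State Spaces

States lie in an arbitrary measurable space, and actions lie in a set $\mathcal X$ of size $m$. Let $H_t=(S_1,X_1,Y_1,\dots,S_t)$ be the observed history. Each episode draws an unobserved variable $U$, which determines $S_1$, and then evolves by

$$X_t\leftarrow f_X(H_t,U),\qquad Y_t\leftarrow f_Y(H_t,X_t,U),\qquad S_{t+1}\leftarrow f_S(H_t,X_t,U).$$

Rewards $Y_t$ are nonnegative. The episode ends after step $T\ge1$ when $S_{T+1}$ is a terminal symbol. The learner receives $n$ independent episodes and a number $L\ge\mathbb E[T]$. The value $V_\pi$ is the expected total reward when $f_X$ is replaced by a policy $\pi(x\mid h)$.

A *confounded MDP*, the model of Zhang & Bareinboim (2025), is the special case where the mechanisms read only the current state, the current action, and fresh noise $U_t$. We implement a discount $\gamma$ by ending the episode independently with probability $1-\gamma$ after each step. Rewards in $[a,b]$ can then be shifted and scaled to $[0,1]$.

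The causal eligibility trace of $\pi$ and its natural bound (Robins, 1989; Manski, 1990) are

$$e_1=1,\qquad e_{t+1}=e_t\,\pi(X_t\mid H_t),\qquad J(\pi)=\mathbb E\Big[\sum_{t\le T}e_{t+1}Y_t\Big], \tag{1}$$

where the expectation is over a logged episode. To see that $V_\pi\ge J(\pi)$, run $\pi$ on the same $U$ as the demonstrator. It reproduces the first $t$ logged steps with probability $e_{t+1}$, and its other rewards are nonnegative. Equality holds for every $\pi$ in the environment that has the same logs but pays nothing once a policy deviates. So $J(\pi)$ is exactly the value that the logs guarantee. Our goal is to approach $J^*=\sup_\pi J(\pi)$.

Let $\underline V(h)$ be the corresponding supremum starting from history $h$, with $\underline V(H_{T+1})=0$. Backward induction and monotone convergence give $J^*=\mathbb E[\underline V(H_1)]$ and

$$\underline Q(h,x)=\mathbb E\big[\mathbb 1_{X_t=x}\,(Y_t+\underline V(H_{t+1}))\mid H_t=h\big],\qquad \underline V(h)=\max_{x\in\mathcal X}\underline Q(h,x). \tag{2}$$

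The learner knows a scale $B$ such that

$$Y_t+\underline V(H_{t+1})\le B\quad\text{almost surely.} \tag{3}$$

Any bound on the total reward will do. If rewards lie in $[0,1]$ and no action has conditional probability above $1-\eta$, then $B=1/\eta$ works for every horizon.

In a confounded MDP, the causal Bellman equation has an additional term, $P(\neg x\mid s)\,\gamma\min_{s'}\underline V(s')$. It credits a deviating policy with the value of the worst state. Eq. (2) sets that credit to zero. In a large state space this is forced, even for a learner who knows that the model is Markov.

**Theorem 1 (Limit of Certification).** *Consider discounted confounded MDPs with rewards in $[0,1]$ on a finite state space $\mathcal S$, where $|\mathcal S|\ge nL/\delta$. Suppose a procedure maps the logs to a policy $\hat\pi$ and a number $\hat J$, and $P(V_{\hat\pi}\ge\hat J)\ge1-\delta$ in every such MDP. Then $P(\hat J\le J(\hat\pi))\ge1-2\delta$ in every such MDP.*

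There are two obvious ways to maximize $J$. The first is to search for the policy that maximizes the empirical version of Eq. (1). This is statistically sound, but for linear decision rules the search is NP-hard already when $T=1$ (Höffgen et al., 1995). The second is to fit Eq. (2) by least squares, as Li et al. (2025) do. This can need a number of episodes proportional to the horizon.

**Example 1 (Least Squares in a Corridor).** At the initial state $s_0$ the demonstrator chooses action 1 or 2 by a fair coin. Action 1 pays $1$ and ends the episode. Action 2 pays $0$ and enters a corridor $c_1,\dots,c_{2K}$, where the demonstrator always plays action 1. The only reward there is a fair Bernoulli variable $Y$ at $c_K$. Thus $B=1$, $\underline Q(s_0,1)=1/2$ and $\underline Q(s_0,2)=1/4$.

Fit the correctly specified family $Q_\theta=\underline Q+\theta\phi$. Here $\phi(s_0,2)=1$, $\phi(c_t,1)=\min\{t,2K-t\}/\sqrt K$, and $\phi=0$ elsewhere. A fixed point of least-squares fitting is a zero of

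$$\Gamma(\theta)=\sum_{\text{steps}}\sum_x\phi(S_t,x)\Big(Q_\theta(S_t,x)-\mathbb 1_{X_t=x}\big(Y_t+\max_{x'}Q_\theta(S_{t+1},x')\big)\Big).$$

Suppose $n_2$ episodes enter the corridor, and let $N$ be the sum of $Y-1/2$ over them. Bounding the maximum below by its first entry gives

$$\Gamma(\theta)\le\theta\big(n+n_2(1-K^{-1/2})\big)+n/4-n_2/2-\sqrt K\,N,$$

with equality for $\theta\ge0$. Take $K=9n$. If $N>\sqrt n/4$, every zero of $\Gamma$ exceeds $1/4$, so the greedy policy plays action 2 and loses at least $1/4$. By the central limit theorem, the probability of this event tends to about $0.24$. In contrast, Thm. 3 below, applied to the span of $\underline Q$ and $\phi$, loses $O(\sqrt{\log n/n})$.

## 3 Confounding Robust Learning by Probability Forecasting

The algorithm divides all rewards by $2B$. In these *normalized units*, Eqs. (2) and (3) give $\sum_x\underline Q(h,x)\le1/2$. Add one outcome, $\mathcal O=\mathcal X\cup\{\varnothing\}$, and set $\underline Q(h,\varnothing)=1-\sum_x\underline Q(h,x)$. Then $\underline Q(h)\in\Delta(\mathcal O)$. The action values form a single probability vector, and we will learn it with a forecaster.

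**Definition 1 (Forecaster).** In each round a forecaster receives a history and announces $p\in\Delta(\mathcal O)$. It then receives a nonzero likelihood vector $r\in[0,\infty)^{\mathcal O}$ and suffers the loss $-\log\langle p,r\rangle$. The entries of its forecasts must stay above some fixed positive constant, whose size enters none of the bounds of Thm. 2.

This is supervised learning with noisy labels: $r(o)$ is the likelihood of the evidence if the label is $o$.

### 3.1 Causal Log-Loss Q-Learning

We turn a forecast $p$ into a policy by lowering its largest action entries to a common level. For a temperature $\lambda\in(0,1]$, let $v$ be the smallest root in $(0,1)$ of

$$\sum_{x\in\mathcal X}\big(p(x)-(1-\lambda v)v\big)_+=\lambda v. \tag{4}$$

With $\kappa=1-\lambda v$, set

$$q(x)=\min\Big\{v,\frac{p(x)}\kappa\Big\},\qquad q(\varnothing)=\frac{p(\varnothing)}\kappa,\qquad \pi(x)=\frac{(p(x)-\kappa v)_+}{\lambda v}. \tag{5}$$

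We write $(q,v,\pi)=\mathrm{Level}(p,\lambda)$. For $\lambda=0$, take $q=p$, $v=\max_xp(x)$, and let $\pi$ be greedy. The root can be found by sorting $p$ and solving at most $m$ quadratic equations.

---

**Algorithm 1: Causal Log-Loss Q-Learning, C-LQ($\beta$)**

**Input:** $\beta\in[0,1]$ and two copies of a forecaster, one for odd and one for even steps. They keep their state across episodes.

For each logged episode, set $e_1=1$. For $t=1,\dots,T$:

1. Obtain a forecast $p_t$ for $H_t$ and compute $(q_t,v_t,\pi_t)=\mathrm{Level}(p_t,\beta e_t)$.
2. If $t>1$, call Update($t-1$).
3. Read $X_t,Y_t$ and set $e_{t+1}=e_t\,\pi_t(X_t)$.

At the end of the episode, set $v_{T+1}=0$ and call Update($T$).

**Update($t$).** Let $z_t=\min\{1/2,\;Y_t+v_{t+1}\}$. Give the copy that produced $p_t$ the vector

$$r_t(X_t)=\frac{z_t}{q_t(X_t)},\qquad r_t(\varnothing)=\frac{1-z_t}{q_t(\varnothing)},\qquad r_t(o)=0\ \text{ otherwise.}$$

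**Output:** $\hat\pi=\pi^i$, with $i$ uniform on $\{1,\dots,n\}$.

---

The policy $\pi^i$ restores the forecasters to their state at the start of episode $i$. It then runs the inner loop on its own history, drawing each action from $\pi_t$. Alternating between two copies ensures that each receives its feedback before it forecasts again.

For any predictor $g$ mapping histories to $\Delta(\mathcal O)$, define

$$A(g)=\mathbb E\Big[\sum_{t\le T}\mathrm{KL}\big(\underline Q(H_t)\,\|\,g(H_t)\big)\Big],\qquad R(g)=\mathbb E\Big[\sum_{\text{all }n\text{ episodes}}\ \sum_{t\le T}\log\frac{\langle g(H_t),r_t\rangle}{\langle p_t,r_t\rangle}\Big].$$

The approximation error $A(g)$ concerns only the function $\underline Q$, and only on the logs. The quantity $R(g)$ is the forecasters' total regret against $g$. Let $\mathcal E(g)=A(g)+R(g)/n$.

**Theorem 2 (Reduction to Forecasting).** *For every environment satisfying Eq. (3), every forecaster, and every $g$ with $A(g)<\infty$, Alg. 1 satisfies, in normalized units,*

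$$\frac1n\sum_{i=1}^n\mathbb E\Big[\mathrm{kl}\big(\underline V(H^i_1)\,\|\,v^i_1\big)+\beta\big(v_1^i-J(\pi^i)\big)\Big]\le\mathcal E(g), \tag{6}$$

*where superscripts index episodes. For $\beta>0$, in the original units,*

$$J^*-\mathbb E[J(\hat\pi)]\le\frac{\beta J^*}2+\frac{2B\,\mathcal E(g)}\beta. \tag{7}$$

*Given positive bounds $\bar J\ge J^*$ and $\bar{\mathcal E}\ge\mathcal E(g)$, the choice $\beta=\min\{1,2\sqrt{B\bar{\mathcal E}/\bar J}\}$ yields*

$$J^*-\mathbb E[J(\hat\pi)]\le2\sqrt{B\bar J\bar{\mathcal E}}. \tag{8}$$

One may always take $\bar J=B$. Since $V_{\hat\pi}\ge J(\hat\pi)$, the guarantee also holds for the true value of $\hat\pi$.

The horizon is absent because two sums telescope. First, taking a maximum over actions cannot increase relative entropy. The error imported from a bootstrapped target is therefore repaid in full by the next step's likelihood. Second, with the trace as temperature, the forecaster's own log-likelihood is at most $\beta$ times the difference between the trace-weighted return and its initial estimate.

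For a finite class $\mathcal G$, mix each member with the uniform vector at weight $1/(2nL)$ and forecast with the Bayesian posterior mean under a uniform prior. The mixture's likelihood is at least $1/|\mathcal G|$ times that of any smoothed member, and smoothing costs at most $1/(nL)$ per step. Hence $R(g)\le2\log|\mathcal G|+1$, whatever the numbers of states, actions and steps.

### 3.2 Linear Function Approximation

For finite classes, exhaustive policy search achieves a similar rate. The advantage of the reduction is that the forecasting loss is convex in the predictor.

Let $\phi(h,x)\in\mathbb R^d$ have Euclidean norm at most 1. Put $g_\theta(h,x)=\langle\theta,\phi(h,x)\rangle$ and $g_\theta(h,\varnothing)=1-\sum_xg_\theta(h,x)$. Let $\Theta$ consist of the $\theta$ with $\|\theta\|\le D$ for which $g_\theta(h)\in\Delta(\mathcal O)$ at every $h$. The algorithm knows $D$ but needs no description of $\Theta$. Write

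$$\Lambda=\log\big(2m(m+1)(D+1)nL\big).$$

**Theorem 3 (Linear Classes).** *There is a randomized forecaster with $R(g_\theta)\le2d\Lambda+2$ for all $\theta\in\Theta$. With it, Alg. 1 and its output policy run in time polynomial in $d,m,D,n,L$ and the number of steps read. If $\bar J\ge J^*$ and $\bar A\ge\inf_{\theta\in\Theta}A(g_\theta)$, then with $\beta$ tuned as in Thm. 2,*

$$J^*-\mathbb E[J(\hat\pi)]\le2\sqrt{B\bar J\Big(\bar A+\frac{2d\Lambda+2}n\Big)}.$$

In particular, if $\underline Q$ lies in the class, $\tilde O(B\bar Jd/\varepsilon^2)$ episodes suffice for accuracy $\varepsilon$. No other function needs to be representable, and the feature covariance may be singular. Neither term of the bound can be improved by more than the logarithm.

**Theorem 4 (Minimax Lower Bound).** *Let $n\ge1$, $d\ge2$, $\bar A\ge0$ and $0<\bar J\le B/2$. For every learner there is a two-action environment satisfying Eq. (3) and $J^*\le\bar J$, and a $d$-dimensional linear class with $D=\sqrt d$ and $\inf_\Theta A(g_\theta)\le\bar A$, such that*

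$$J^*-\mathbb E[J(\hat\pi)]\ge\frac1{60}\min\Big\{\bar J,\ \sqrt{B\bar J\big(\bar A+d/n\big)}\Big\}.$$

## 4 Extensions

**Unknown approximation error.** The temperature can be selected from the logs.

**Corollary 1.** *Let $n\ge2$ and $M=\lceil\log_2n\rceil+1$. Suppose $\mathcal E(g)\le\bar{\mathcal E}$ for every $\beta$. A combination of $M$ runs of Alg. 1, using neither $\bar{\mathcal E}$ nor $\bar J$, achieves*

$$J^*-\mathbb E[J(\hat\pi)]\le3\sqrt{BJ^*\bar{\mathcal E}}+3B\sqrt{\log M/n}.$$

**Upper bounds.** For discounted rewards in $[0,1]$, let $J'$ be Eq. (1) with rewards $1-Y_t$. The optimal value is at most $1/(1-\gamma)-\inf_\pi J'(\pi)$, and this infimum solves Eq. (2) with a minimum in place of the maximum. Run Alg. 1 on these rewards with $\beta=0$ and $v_t=\min_xp_t(x)$. The proof of Eq. (6) is unchanged, because Lem. 2 covers minima.

**Bounded confounding.** Consider an MDP whose total reward is at most 1. Suppose that, given the state $s$ and the noise driving the reward and transition, the demonstrator plays $x$ with probability at most a known $\mu(x\mid s)$. Then

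$$P(x,dy,ds'\mid s)\le\mu(x\mid s)\,P(dy,ds'\mid s,\mathrm{do}(x)).$$

Multiplying over steps shows, for any $C\ge1$, that

$$V_\pi\ge\mathbb E\Big[\sum_te_{t+1}w_tY_t\Big],\qquad w_t=\min\Big\{C,\ \prod_{j\le t}\frac1{\mu(X_j\mid S_j)}\Big\}.$$

Thm. 2 applies to the rewards $w_tY_t$, with $B=C$, $\bar J=1$, and $A(g)$ measured against the reweighted $\underline Q$. Suppose further that there is no confounding and $\mu$ is the behavior policy. The displayed bound is then an equality for every deterministic policy whose trajectories satisfy $\prod_t\mu(X_t\mid S_t)\ge1/C$. The output is within $2\sqrt{C\bar{\mathcal E}}$ of the true value of every such policy.

## 5 Conclusions

The best guaranteed policy can be learned from confounded logs by temporal differences with function approximation. The rate is that of supervised learning, and for linear classes the algorithm runs in polynomial time.

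The result has limits. It does not make the natural bound less conservative: $J^*$ never exceeds the demonstrator's own value. In a small, fully visited MDP, the worst-state term of Zhang & Bareinboim (2025) can certify more than $J^*$. Our policy is randomized and history-dependent, and the guarantees hold in expectation. The linear forecaster has a large polynomial cost, and we report no experiments.

## A Related Work

**Partial Identification and Sensitivity Analysis.** The natural bound is due to Robins (1989) and Manski (1990). See Alvarez & Ferrando (2026) for recent work on sharp sequential bounds. The causal Bellman equation and the causal use of the tree-backup trace (Precup et al., 2000) are due to Zhang & Bareinboim (2025). Li et al. (2025) and Juliani et al. (2026) fit optimality versions of the equation with neural networks. Finite-sample analyses in this area usually restrict the strength or structure of confounding (Kallus & Zhou, 2020; Kausik et al., 2024). The function approximation guarantees of Bruns-Smith & Zhou (2023) also use coverage and completeness. Thm. 1 is an argument in the style of Bahadur & Savage (1956).

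**Learning without Bellman Completeness.** The closest precursor is the analysis of optimal stopping by Tsitsiklis & Van Roy (1999). There the optimality operator contracts in the squared norm of the data, and the bounds depend polynomially on $1/(1-\gamma)$. For general control, Xie & Jiang (2021) and van der Laan & Kallus (2026) replace completeness by other conditions, including coverage. Schapire & Warmuth (1996) analyzed temporal-difference prediction with online learning.

**Learning with the Logarithmic Loss.** Reducing decisions to online prediction through a tuned action distribution follows Foster & Rakhlin (2020) and Foster & Krishnamurthy (2021). Ayoub et al. (2024) use the log loss in fitted Q-iteration under coverage and completeness. Foster et al. (2024) use it to remove the horizon from imitation learning, which involves no Bellman maximization. Our forecasting game is that of Cover (1991), and its implementation by sampling follows Kalai & Vempala (2002). With a Bayesian forecaster and $\beta=0$, our update is Jeffrey's (1965) rule. Alternating forecasters comes from Weinberger & Ordentlich (2002), and the weights in Cor. 1 come from Cesa-Bianchi et al. (2007). We know of no earlier use of the two telescoping inequalities, Eqs. (10) and (12) below.

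## B Proofs

**Theorem 1 (Limit of Certification).** *If $|\mathcal S|\ge nL/\delta$ and $P(V_{\hat\pi}\ge\hat J)\ge1-\delta$ in every confounded MDP on $\mathcal S$, then $P(\hat J\le J(\hat\pi))\ge1-2\delta$ in each of them.*

*Proof.* Fix an MDP $\mathcal M$ with natural bound $J$. An episode visits at most $L$ states in expectation. So some state $s^\dagger$ is visited with probability at most $L/|\mathcal S|\le\delta/n$.

Define $\mathcal M'$ with the same noise and demonstrator. If $S_t=s^\dagger$ or $X_t\ne f_X(S_t,U_t)$, it pays $0$ and moves to $s^\dagger$. Otherwise it acts as $\mathcal M$. A policy earns reward in $\mathcal M'$ only while it agrees with the demonstrator and has not reached $s^\dagger$. Its value there therefore satisfies $V'_\pi\le J(\pi)$.

Couple the two models through their noise and termination coins. All $n$ logs coincide with probability at least $1-\delta$. Hence

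$$P_{\mathcal M}\big(\hat J>J(\hat\pi)\big)\le\delta+P_{\mathcal M'}\big(\hat J>J(\hat\pi)\big)\le\delta+P_{\mathcal M'}\big(\hat J>V'_{\hat\pi}\big)\le2\delta.\qquad\square$$

The main theorem uses two lemmas.

**Lemma 1.** *Let $p$ have positive entries and let $\lambda\in[0,1]$. Then $(q,v,\pi)=\mathrm{Level}(p,\lambda)$ is well defined, $q$ and $\pi$ are probability vectors, and $v=\max_{x\in\mathcal X}q(x)$. With $\pi(\varnothing)=0$,*

$$p(o)=q(o)\big(1-\lambda v+\lambda\pi(o)\big)\qquad\text{for all }o\in\mathcal O. \tag{9}$$

*In particular, $q\ge p/2$.*

*Proof.* The case $\lambda=0$ is immediate, so let $\lambda>0$. At $v=0$ the left side of Eq. (4) exceeds the right. At $v=1$ the left side is either $0$ or at most $\sum_xp(x)-(1-\lambda)$, and both are less than $\lambda$. By continuity there is a smallest root in $(0,1)$, and $\kappa>0$.

Eq. (4) says that $\pi$ sums to one. It also gives

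$$\kappa\sum_oq(o)=1-\sum_x(p(x)-\kappa v)_+=1-\lambda v=\kappa,$$

so $q$ sums to one. If $\pi(x)>0$, then $q(x)=v$ and $\kappa+\lambda\pi(x)=p(x)/v$. If $\pi(o)=0$, then $q(o)=p(o)/\kappa$. This proves Eq. (9) and $v=\max_xq(x)$. $\square$

**Lemma 2.** *(a) For $a,q\in\Delta(\mathcal O)$,*

$$\mathrm{kl}\Big(\max_{x\in\mathcal X}a(x)\,\Big\|\,\max_{x\in\mathcal X}q(x)\Big)\le\mathrm{KL}(a\|q).$$

*The same holds with minima in place of maxima.*

*(b) If $y,u\ge0$, $y+u\le1/2$ and $v\in[0,1]$, then*

$$\mathrm{kl}\big(y+u\,\|\,\min\{1/2,\,y+v\}\big)\le\mathrm{kl}(u\|v).$$

*Proof.* Moving either argument of $\mathrm{kl}$ toward the other does not increase it.

(a) Let $\bar a,\bar q$ be the two maxima. If $\bar a\ge\bar q$, choose $x$ maximizing $a$, so that $q(x)\le\bar q\le\bar a=a(x)$. Otherwise choose $x$ maximizing $q$, so that $a(x)\le\bar a<\bar q=q(x)$. In both cases

$$\mathrm{kl}(\bar a\|\bar q)\le\mathrm{kl}(a(x)\|q(x))\le\mathrm{KL}(a\|q),$$

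where the last step is the data processing inequality. For minima, choose $x$ attaining the smaller of the two minima and argue in the same way.

(b) Let $v'=\min\{v,1/2-y\}$, which lies between $u$ and $v$. Since $w(1-w)$ increases on $[0,1/2]$,

$$\mathrm{kl}(y+u\|y+v')=\int_u^{v'}\frac{(w-u)\,dw}{(w+y)(1-w-y)}\le\int_u^{v'}\frac{(w-u)\,dw}{w(1-w)}=\mathrm{kl}(u\|v')\le\mathrm{kl}(u\|v).$$

The comparison of integrals also holds when $v'<u$, since $w-u$ and the orientation then change sign together. $\square$

**Theorem 2 (Reduction to Forecasting).** *For every forecaster and every $g$ with $A(g)<\infty$, Alg. 1 satisfies Eqs. (6)–(8).*

*Proof.* Work in normalized units. Fix episode $i$ and drop its superscript. Let $\mathcal F_t$ be generated by the earlier episodes, the forecasters' random seeds, and $H_t$. The event $\{t\le T\}$ and the quantities $p_t,q_t,v_t,\pi_t,e_t$ are $\mathcal F_t$-measurable. Let $G=\sum_{t\le T}e_{t+1}Y_t$. Given the earlier episodes and the seeds, $\pi^i$ is a fixed policy with $\pi^i(\cdot\mid H_t)=\pi_t$. Therefore $\mathbb E[G]=\mathbb E[J(\pi^i)]$.

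We first bound the forecasters' log-likelihood from above. By Eq. (9),

$$\langle p_t,r_t\rangle=1+\beta e_t\big(\pi_t(X_t)z_t-v_t\big)=1+\beta(e_{t+1}z_t-e_tv_t).$$

Use $\log(1+u)\le u$, $z_t\le Y_t+v_{t+1}$ and $v_{T+1}=0$. This gives

$$\sum_{t\le T}\log\langle p_t,r_t\rangle\le\beta\sum_{t\le T}\big(e_{t+1}Y_t+e_{t+1}v_{t+1}-e_tv_t\big)=\beta(G-v_1). \tag{10}$$

Next we bound the log-likelihood of $g$ from below. Let $k_t=\mathrm{kl}(\underline V(H_t)\|v_t)$, so that $k_{T+1}=0$. Let $\zeta_t\in\Delta(\mathcal O)$ put mass $z_t$ on $X_t$ and the rest on $\varnothing$. Define $\zeta_t^*$ in the same way from the ideal target $z_t^*=Y_t+\underline V(H_{t+1})\le1/2$. Eq. (2) and Lem. 2(b) give

$$\mathbb E[\zeta_t^*\mid\mathcal F_t]=\underline Q(H_t),\qquad\mathrm{KL}(\zeta^*_t\|\zeta_t)=\mathrm{kl}(z_t^*\|z_t)\le k_{t+1}.$$

Write $g_t=g(H_t)$, and take ratios and logarithms of vectors coordinatewise. Since $r_t=\zeta_t/q_t$, Jensen's inequality under $\zeta_t^*$ yields

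$$\log\langle g_t,r_t\rangle=\log\Big\langle\zeta_t,\frac{g_t}{q_t}\Big\rangle\ge\Big\langle\zeta_t^*,\log\frac{g_t}{q_t}\Big\rangle-\mathrm{KL}(\zeta_t^*\|\zeta_t)\ge\Big\langle\zeta_t^*,\log\frac{g_t}{q_t}\Big\rangle-k_{t+1}. \tag{11}$$

By Lem. 1 and Lem. 2(a),

$$\mathbb E\Big[\Big\langle\zeta_t^*,\log\frac{g_t}{q_t}\Big\rangle\,\Big|\,\mathcal F_t\Big]=\mathrm{KL}(\underline Q(H_t)\|q_t)-\mathrm{KL}(\underline Q(H_t)\|g_t)\ge k_t-\mathrm{KL}(\underline Q(H_t)\|g_t).$$

We may sum over $t\le T$ and take expectations. Indeed, $\mathbb E[T]<\infty$, and $k_t$ and $\log q_t$ are uniformly bounded because $q_t\ge p_t/2$. The remaining term $\langle\zeta_t^*,\log g_t\rangle$ is nonpositive, so Tonelli's theorem applies to it. We obtain

$$\mathbb E\Big[\sum_{t\le T}\log\langle g_t,r_t\rangle\Big]\ge\mathbb E\Big[\sum_{t\le T}(k_t-k_{t+1})\Big]-A(g)=\mathbb E[k_1]-A(g). \tag{12}$$

Subtract the expectation of Eq. (10) from Eq. (12) and average over the episodes. This proves Eq. (6).

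For $u\in[0,1]$ and $v\in(0,1)$,

$$\mathrm{kl}(u\|v)+\beta v\ge u\log\frac uv-u+(1+\beta)v\ge u\log(1+\beta).$$

Both steps use $s\log(s/s')\ge s-s'$, first for the pair $(1-u,1-v)$ and then for $(u,(1+\beta)v)$. Since $\mathbb E[\underline V(H_1)]=J^*$, Eq. (6) implies

$$\beta\,\mathbb E[J(\hat\pi)]\ge J^*\log(1+\beta)-\mathcal E(g).$$

Apply $\log(1+\beta)\ge\beta-\beta^2/2$, divide by $\beta$, and multiply by $2B$ to restore the original units. This is Eq. (7).

If $4B\bar{\mathcal E}\le\bar J$, substituting the stated $\beta$ gives Eq. (8). Otherwise the loss is at most $J^*\le\bar J\le2\sqrt{B\bar J\bar{\mathcal E}}$. $\square$

**Theorem 3 (Linear Classes).** *There is a polynomial-time forecaster with $R(g_\theta)\le2d\Lambda+2$ for all $\theta\in\Theta$, and the stated policy guarantee follows.*

*Proof.* We use the following sampling theorem (Applegate & Kannan, 1991; Lovász & Vempala, 2007). Let a convex body $\mathcal K\subset\mathbb R^d$ be given by a membership oracle and lie between the balls of radii $r_0$ and $r_1$ about the origin. Let $\psi$ be a concave, $\ell$-Lipschitz function on $\mathcal K$, given by an evaluation oracle. Then one can sample a point of $\mathcal K$, with law within total variation $\eta$ of the density proportional to $e^\psi$, in time polynomial in $d$, $r_1/r_0$, $\ell r_1$ and $1/\eta$.

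Set

$$\rho=\frac1{2(m+1)nL},\qquad\tilde g_\theta(h,o)=\frac{g_\theta(h,o)+2\rho}{1+1/(nL)}.$$

Consider one copy of the forecaster, and index its inputs by $(h_j,r_j)$, $j\ge1$. Define

$$\mathcal K_j=\big\{\theta:\ \|\theta\|\le D+1,\ \ g_\theta(h_l,o)\ge-\rho\ \text{ for all }l\le j,\ o\in\mathcal O\big\}.$$

For $\theta\in\mathcal K_j$ and $l\le j$, the vector $\tilde g_\theta(h_l)$ is a probability vector with entries at least $\rho/2$. Let $\nu_j$ be the law on $\mathcal K_j$ with density proportional to $\prod_{l<j}\langle\tilde g_\theta(h_l),r_l\rangle$. The ideal forecast is $\bar p_j=\mathbb E_{\nu_j}[\tilde g_\theta(h_j)]$.

Let $I_j=\int_{\mathcal K_j}\prod_{l\le j}\langle\tilde g_\theta(h_l),r_l\rangle\,d\theta$. The sets $\mathcal K_j$ decrease, so $I_j\le\langle\bar p_j,r_j\rangle I_{j-1}$.

Fix $\theta^*\in\Theta$. Each coordinate of $g_\theta(h)$ is $m$-Lipschitz in $\theta$. On the ball of radius $\rho/m$ about $\theta^*$ we therefore have $g_\theta\ge g_{\theta^*}-\rho$. This ball lies in every $\mathcal K_j$, and on it $\tilde g_\theta\ge e^{-1/(nL)}g_{\theta^*}$. Comparing volumes after $N$ rounds gives

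$$\prod_{j\le N}\langle\bar p_j,r_j\rangle\ge\frac{I_N}{I_0}\ge\Big(\frac{\rho}{m(D+1)}\Big)^de^{-N/(nL)}\prod_{j\le N}\langle g_{\theta^*}(h_j),r_j\rangle.$$

So the ideal regret is at most $d\Lambda+N/(nL)$ for every input sequence. The two copies play at most $nL$ rounds in expectation. Their total ideal regret is therefore at most $2d\Lambda+1$ in expectation.

The sampling theorem applies to $\nu_j$. Since $0\in\Theta$, the body $\mathcal K_j$ contains the ball of radius $\rho/m$ about the origin. The log-density is concave and $(2mj/\rho)$-Lipschitz. Put $\eta=\rho/(4nL)$. The actual forecast $p_j$ averages $\tilde g_\theta(h_j)$ over $\lceil\eta^{-2}\rceil$ independent samples of accuracy $\eta$, so its entries are at least $\rho/2$.

Conditionally on everything before these draws, each coordinate of $p_j$ has bias at most $\eta$. Its expected Euclidean fluctuation is also at most $\eta$, because probability vectors have norm at most 1. For every $r_j$,

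$$\log\frac{\langle\bar p_j,r_j\rangle}{\langle p_j,r_j\rangle}\le\frac2\rho\,\|\bar p_j-p_j\|_\infty,$$

and the right side has conditional mean at most $4\eta/\rho=1/(nL)$. Sampling thus adds at most 1 to the expected regret.

This proves $R(g_{\theta^*})\le2d\Lambda+2$. Take the infimum over $\theta^*$ in Eq. (7) and tune $\beta$ as in Thm. 2. $\square$

**Theorem 4 (Minimax Lower Bound).** *Every learner loses at least $\frac1{60}\min\{\bar J,\sqrt{B\bar J(\bar A+d/n)}\}$ on some instance of the stated kind.*

*Proof.* We use Assouad's method. Let $u=\bar J/B\le1/2$. Choose an integer $k\ge1$ and $\alpha\in[0,1/2]$ with $\alpha^2\le k/(32nu)$. Each $\sigma\in\{1,2\}^k$ defines a one-step environment. The state is uniform on $\{1,\dots,k\}$ and the logged action is a fair coin. The reward is $B$ times a Bernoulli variable, with mean $u(1+\alpha)$ if $x=\sigma_s$ and $u(1-\alpha)$ otherwise.

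Then $J^*=\bar J(1+\alpha)/2\le\bar J$, and

$$J^*-J(\pi)=\frac{\bar J\alpha}k\sum_s\big(1-\pi(\sigma_s\mid s)\big).$$

Both Bernoulli laws have variance at least $u/4$. By the chi-square bound, their relative entropy is at most $16u\alpha^2$ in either direction. Changing one coordinate of $\sigma$ thus changes the law of the logs by at most $16nu\alpha^2/k\le1/2$ in relative entropy. By Pinsker's inequality it changes that law by at most $1/2$ in total variation. Averaged over $\sigma$, any learner errs at each state with probability at least $1/4$. Its loss is therefore at least $\bar J\alpha/4$ for some $\sigma$.

If $d/n\ge\bar A$, take $k=\lfloor d/2\rfloor\ge d/3$ and $\alpha=\min\{1/2,\sqrt{k/(32nu)}\}$. One-hot features represent $\underline Q$ exactly, with $\|\theta\|\le\sqrt d$. The loss is at least $\min\{\bar J/8,\sqrt{B\bar Jd/(1536n)}\}$.

If $d/n<\bar A$, take $k\ge8nu$ and $\alpha=\min\{1/2,\sqrt{2\bar A/u}\}$. Use a constant feature, so that the class contains $g(h,x)=u/4$. The normalized action values are $u(1\pm\alpha)/4$, and the chi-square bound gives $A(g)\le u\alpha^2/2\le\bar A$. The loss is at least $\min\{\bar J/8,\sqrt{B\bar J\bar A/8}\}$.

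The claim follows from $\max\{\bar A,d/n\}\ge(\bar A+d/n)/2$. $\square$

**Corollary 1.** *Without knowing $\bar J$ or $\bar{\mathcal E}$, one can achieve loss at most $3\sqrt{BJ^*\bar{\mathcal E}}+3B\sqrt{\log M/n}$.*

*Proof.* Work in the original units, and assume $J^*>0$. Run Alg. 1 with $\beta=2^{-k}$ for $k=0,\dots,M-1$, and let $\beta^*=2\sqrt{B\bar{\mathcal E}/J^*}$.

- If $\beta^*>1$, every run loses at most $J^*\le2\sqrt{BJ^*\bar{\mathcal E}}$.
- If $\beta^*$ is below the grid, Eq. (7) bounds the loss of the last run by $B/n$.
- Otherwise some grid point is within a factor $\sqrt2$ of $\beta^*$, and by Eq. (7) its run loses at most $3\sqrt{BJ^*\bar{\mathcal E}}$.

Let $G_{i,k}$ be the trace-weighted return of run $k$ in episode $i$. Conditioning on $H_{t+1}$ and using Eq. (3), any such return satisfies

$$\mathbb E[G^2]\le2\,\mathbb E\Big[\sum_te_{t+1}Y_t\sum_{l\ge t}e_{l+1}Y_l\Big]\le2B\,\mathbb E[G]\le2B^2.$$

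Set $\eta=\sqrt{\log M/n}\,/B$. Draw $i$ uniformly. Draw $k$ with probability $w_{i,k}\propto\prod_{j<i}(1+\eta G_{j,k})$, and output the $i$-th policy of run $k$. Let $\bar G_i=\sum_kw_{i,k}G_{i,k}$. The weights $w_{i,k}$ depend only on earlier episodes, so the output has expected bound $\frac1n\sum_i\mathbb E[\bar G_i]$. For every $k$,

$$\eta\sum_i\bar G_i\ge\sum_i\log(1+\eta\bar G_i)=\log\frac1M\sum_{k'}\prod_i(1+\eta G_{i,k'})\ge\sum_i\Big(\eta G_{i,k}-\frac{\eta^2G_{i,k}^2}2\Big)-\log M.$$

Taking expectations, the output trails the best run by at most $\eta B^2+\log M/(\eta n)=2B\sqrt{\log M/n}$. Finally, $B/n\le B\sqrt{\log M/n}$ for $n\ge2$. $\square$
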